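\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\RF}{R_{\mathrm{FLC}}}
\newcommand{\RV}{R_{\mathrm{VLC}}}
\newcommand{\RQ}{R_{\mathrm{quantum}}}
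\newcommand{\wt}{\mathrm{wt}}

\begin{document}
\title{Uncomputability of classical rates and quantum advantage in zero-error function computation with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob observe i.i.d.\ copies of finite correlated sources $X$ and $Y$. Alice sends one message, from which Bob must recover every $f(X_i,Y_i)$ without error. We show that no algorithm approximates the optimal classical rate of this problem, for either fixed length or variable length codes. From a Turing machine we construct a problem with Boolean $f$ and uniform $X$ whose rates are at most $\frac12\log|\calX|$ if the machine halts, and at least $(\frac12+\gamma)\log|\calX|$ if it does not. Here $\gamma>0$ is computed from the machine, and the alphabet $\calX$ can be arbitrarily large. This rules out every computable additive error of order $o(\log|\calX|)$, and hence every computable single-letter characterization. We deduce that the existence of an asymptotic quantum advantage is undecidable. This holds even if the quantum rate is given, and the classical fixed length rate is promised either to equal it or to exceed it by at least a prescribed number of bits. Our confusion graphs lie strictly between the strong and OR products. We use this freedom to force every good code to define permutations of its own coordinates, and then apply the undecidability theorem behind the refutation of the Aldous--Lyons conjecture. The argument does not apply to the Shannon capacity of a graph or to the quantum rate itself.
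\end{abstract}

\section{Introduction}

A receiver in a sensor or monitoring network often needs only a function of remote data, and it often holds correlated data of its own. The basic model of this situation is function computation with side information. Alice has a source $X$, Bob has a source $Y$, and Alice sends a message that lets Bob evaluate $f(X,Y)$. The aim is to find the least communication per instance when many instances are encoded together.

If a vanishing error probability is tolerated, the answer is the single-letter formula of Orlitsky and Roche \cite{OR01}. If no error is tolerated, the rate is known in general only as a limit over the block length \cite{Wit76,AO96,KO98}. Meng and Ramamoorthy \cite{MR24} compared this limit with its counterpart for quantum messages. Their examples show that a quantum advantage for one instance may persist over long blocks, or may vanish. They note that none of the rates has a known single-letter characterization.

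This leaves two questions. Can the rates be determined from $f$ and $p_{XY}$? Can one at least tell which problems have an asymptotic quantum advantage? We answer the first question negatively for both classical rates, and we answer the second negatively as well.

\subsection{Problem Formulation: Classical and quantum settings}

A \emph{problem} consists of finite alphabets $\calX,\calY$, a rational p.m.f.\ $p_{XY}$ with $p_X>0$, and a function $f$ on $\calX\times\calY$. Alice observes $\bfx\in\calX^m$ and Bob observes $\bfy\in\calY^m$, with the pairs $(x_i,y_i)$ drawn independently from $p_{XY}$. After one message from Alice, Bob must output $f(x_i,y_i)$ for all $i\in[m]=\{1,\dots,m\}$ with probability one. There is no restriction on $m$, on the encoder or on the decoder. Logarithms are to base two.

\begin{definition}{\it Confusion graphs.}
The graph $G^{(m)}$ has vertex set $\calX^m$. It joins $\bfx$ and $\bfx'$ if some $\bfy$ has positive joint probability with each of them and $f(x_i,y_i)\ne f(x_i',y_i)$ for some $i$. We write $G=G^{(1)}$. Following \cite{MR24}, a pair of distinct non-adjacent letters has \emph{type C1} if no $y$ has positive joint probability with both, and \emph{type C2} otherwise.
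\end{definition}

The OR product $G\lor H$ joins two vertices if they are adjacent in at least one coordinate. The strong product $G\boxtimes H$ joins distinct vertices that are equal or adjacent in each coordinate. By \cite{MR24}, $G^{\boxtimes m}\subseteq G^{(m)}\subseteq G^{\lor m}$. If $G$ is neither complete nor edgeless, the first inclusion is an equality for all $m$ exactly when all non-edges have type C1, and the second exactly when all have type C2.

\subsubsection{\bf Fixed Length Classical Code (FLC) Setting}
A code is a proper coloring of $G^{(m)}$. With $\chi$ denoting the chromatic number, the optimal rate is
\[
\RF=\lim_m \tfrac1m\log\chi(G^{(m)})=\inf_m \tfrac1m\log\chi(G^{(m)}).
\]

\subsubsection{\bf Variable Length Classical Code (VLC) Setting}
The cost is the expected length of a binary message, with prefix-free decoding given $\bfy$. Let $H_\chi(G^{(m)},\bfX)$ be the least entropy of the color of $\bfX$ over all proper colorings. The optimal rate is \cite{AO96,MR24}
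\[
\RV=\lim_m\tfrac1m H_\chi(G^{(m)},\bfX).
\]

\subsubsection{\bf Quantum Setting}
Alice sends a quantum state of fixed dimension, and there is no shared entanglement. The orthogonal rank $\xi(\overline H)$ is the least $d$ for which the vertices of $H$ can be assigned unit vectors in $\mathbb C^d$ that are orthogonal along the edges of $H$. The optimal rate is \cite{MR24}
\[
\RQ=\lim_m\tfrac1m\log\xi(\overline{G^{(m)}}).
\]
A problem has an \emph{asymptotic quantum advantage} if $\RQ<\RF$.

\subsection{Related work}

Single-letter formulas are known in special cases. For the OR product, $\RF$ is the logarithm of the fractional chromatic number and $\RV$ is K\"orner's graph entropy \cite{AO96,SU97}. Charpenay, Le Treust and Roumy \cite{CLR23} obtain a formula under a related condition on the support of the source. For the strong product, $\RF$ is the Witsenhausen rate \cite{Wit76}, which for vertex-transitive graphs is determined by the Shannon capacity. Alon and Lubetzky \cite{AL06} showed that no fixed number of powers suffices to approximate the Shannon capacity. This does not exclude other algorithms. Asymptotic quantum--classical separations for particular graphs appear in \cite{LMMOR12,BBLPS15,MR24}.

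Undecidability is known in models with many terminals or with quantum resources. Li \cite{Li23} proved it for network coding. Bhattacharyya, Mehta and Zhao \cite{BMZ26} and Douglas and Mghirbi \cite{DM26} proved it for one-shot entanglement-assisted zero-error communication. Uncomputability has recently been shown for the quantum capacity \cite{QC26}, and by Wydaeghe \cite{Wyd26} for Gaussian networks. The last paper is the closest in spirit to ours. It lets the block length serve as the dimension of a strategy in the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. We likewise let the block length be the size of an unknown finite structure, here a family of permutations. Our source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV25} on subgroup tests. The new difficulty is that we have only one encoder, one decoder and a noiseless link.

One ingredient of our construction is a Frankl--Wilson type graph \cite{FW81}, whose Haemers bound \cite{Hae79} is far below its Lov\'asz number \cite{Lov79}. Using rank bounds modulo several primes on one vertex set is an idea of Alon \cite{Alon98}. Linz \cite{Linz24} established the nearly maximal gap between the two bounds for set systems. We prove the version for Hamming spaces that we need.

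\subsection{Contributions and Organization}

Our first contribution is a reduction from the halting problem that leaves a gap in both classical rates (Theorem~\ref{thm:main}). Consequently, no algorithm estimates $\RF$ or $\RV$ to within one bit, or to within any computable $o(\log|\calX|)$ number of bits. Nor is there a computable bound on the block length that a fixed length code needs in order to come this close to optimal (Corollary~\ref{cor:approx}).

Our second contribution is that asymptotic quantum advantage is undecidable, even on problems whose quantum rate is known exactly (Theorem~\ref{thm:adv}). Table~\ref{tab:main} summarizes both results.

\begin{table}[t]
\centering
\caption{Rates of the problems constructed from a Turing machine $\sfM$. The number $\gamma>0$ depends on $\sfM$, and $\Delta$ is any prescribed positive integer.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
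\begin{tabular}{|c|c|c|}
\hline
 & $\sfM$ halts & $\sfM$ does not halt\\
\hline
Theorem~\ref{thm:main} & $\RV\le\RF\le\frac12\log|\calX|$ & $\RF\ge\RV\ge(\frac12+\gamma)\log|\calX|$\\
\hline
Theorem~\ref{thm:adv} & $\RV\le\RF=\RQ$ & $\RF\ge\RV\ge\RQ+\Delta$\\
\hline
\end{tabular}
\end{table}

In our construction each letter has two halves, $u$ and $v$. The intended code sends the difference between the $v$ halves and a permuted copy of the $u$ halves. It has zero error when the permutations satisfy certain local constraints. The main work is the converse, which extracts such permutations from an arbitrary code of nearly the same rate. Pairs of type C1 allow us to force the two halves to nearly determine each other within a color class. Pairs of type C2 allow us to force this correspondence to act coordinate by coordinate.

Section~\ref{sec:prelim} collects the results that we cite. Section~\ref{sec:construction} defines the problem, and Section~\ref{sec:achieve} gives the code. Sections~\ref{sec:profile} and~\ref{sec:converse} prove the converse. Section~\ref{sec:quantum} treats quantum advantage, and Section~\ref{sec:conclusion} concludes.

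\section{Preliminaries}\label{sec:prelim}

We write $\alpha(G)$ for the independence number of $G$ and $d_H$ for Hamming distance. The following facts are standard \cite{AO96,SU97,MR24}.

\begin{proposition}\label{prop:facts}
\begin{enumerate}[label=(\alph*)]
\item $\alpha(G\lor H)=\alpha(G)\alpha(H)$. The parameters $\chi(G)$ and $\xi(\overline G)$ are monotone in $G$ and submultiplicative under $\lor$. The clique number of $G$ is at most $\xi(\overline G)$, which is at most $\chi(G)$.
\item If $G$ is vertex-transitive, then $\lim_m\chi(G^{\lor m})^{1/m}=|V(G)|/\alpha(G)$.
\item $H_\chi(G,X)\le\log\chi(G)$. If $X$ is uniform, then $H_\chi(G,X)\ge\log(|V(G)|/\alpha(G))$.
\end{enumerate}
\end{proposition}

Suppose each symbol of a finite set $S$ is assigned a permutation of a finite nonempty set $\Omega$. We call this an \emph{action} of $S$. We write $\omega w$ for the image of $\omega\in\Omega$ under a word $w$, read from left to right.

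\begin{theorem}[from \cite{BCLV24,BCV25}]\label{thm:AL}
Given a Turing machine $\sfM$, one can compute a finite set $S_0$, a finite set $W$ of words in the free group on $S_0$, a family $\mathcal A$ of subsets of $W$, and a rational $\lambda_0>0$ with the following property. In an action of $S_0$, call $\omega$ accepted if $\{w\in W:\omega w=\omega\}\in\mathcal A$. If $\sfM$ halts, then in some action every point is accepted. Otherwise, in every action at least a fraction $\lambda_0$ of the points are not accepted.
\end{theorem}

This is the theorem $\mathrm{TailoredMIP}^*=\mathrm{RE}$ of \cite{BCV25}, composed with the reduction from tailored games to subgroup tests in \cite{BCLV24}. We have replaced the randomly chosen challenge of a subgroup test by the conjunction of all its challenges. This preserves perfect acceptance and can only increase rejection.

We need a version without negations or inverses. Let $\Omega_m=[m]\times\bbZ_2$. For $\omega\in\Omega_m$ and $\beta\in\bbZ_2$, the point $\omega+\beta$ is obtained by adding $\beta$ to the second coordinate.

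\begin{definition}{\it Clause system.}
A \emph{literal} is a pair $(w,\beta)$, where $\beta\in\bbZ_2$ and $w$ is a nonempty word over $S$ without inverses. In an action of $S$ on $\Omega_m$, it holds at $\omega$ if $\omega w=\omega+\beta$. A \emph{clause} is a finite nonempty set of literals, and it holds at $\omega$ if at least one of them does. A \emph{clause system} is a finite nonempty list of clauses.
\end{definition}

\begin{proposition}\label{prop:clauses}
Given $\sfM$, one can compute a clause system and a rational $\lambda>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\sfM$ halts, then some action on some $\Omega_m$ satisfies every clause at every point.
\item Otherwise, in every action on every $\Omega_m$, some clause fails at $\lambda|\Omega_m|$ or more points.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:clauses}. The next lemma follows from the Friedgut--Kalai--Naor theorem \cite{FKN02} and is proved in Appendix~\ref{app:cube}. We view $\bfc\in\bbZ_2^L$ as a function on $[L]$.

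\begin{lemma}\label{lem:cube}
There is an absolute constant $K$ with the following property. If $\Phi:\bbZ_2^L\to\bbZ_2^L$ changes every Hamming distance by at most $\eta$, then there are a map $\tau:[L]\to[L]$ and a vector $\sigma\in\bbZ_2^L$ such that
\[
\mathbb E\, d_H\big(\Phi(\bfc),\,\bfc\circ\tau+\sigma\big)\le K\eta
\qquad\text{for uniform }\bfc.
\]
\end{lemma}

\section{Structure of the confusion graph}\label{sec:construction}

We first note that the types of the pairs can be prescribed freely. This combines the two constructions of \cite[Theorem 2]{MR24}.

\begin{lemma}\label{lem:realize}
Declare each pair of distinct letters of $\calX$ to be an edge, of type C1, or of type C2, and fix a rational $p_X>0$. One can compute a problem with Boolean $f$ that has these types and this marginal. Two sequences are adjacent in $G^{(m)}$ if and only if some coordinate is an edge and no coordinate has type C1.
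\end{lemma}
\begin{proof}
Let $\calY$ consist of the singletons, the edges and the pairs of type C2. Given $X$, let $Y$ be uniform among the members of $\calY$ that contain $X$. Order $\calX$, and put $f(x,y)=1$ exactly when $y$ is an edge and $x$ is its first element. Two sequences have a common possible $\bfy$ exactly when no coordinate has type C1. For such a $\bfy$, the function values differ exactly at the coordinates that are edges.
\end{proof}

For the rest of the construction, fix a clause system over $S$ and a rational $0<\epsilon\le1$.

\subsection{The alphabet}

For each occurrence $j=(s_1\cdots s_\ell,\beta)$ of a literal in a clause, introduce \emph{ports} $(j,1),\dots,(j,\ell)$ with labels $s_1,\dots,s_\ell$. The ports coming from one clause form a \emph{bundle}. Suppose this creates $\ell_0$ ports in total. For each $s\in S$, add $2\ell_0+1$ \emph{dummy ports} with label $s$, each of which is a bundle by itself. Let $\calE$ be the set of all ports, and $\calE_s$ the set of those with label $s$. Then
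\begin{equation}\label{eq:padding}
2|\calE_s\setminus t|\ge|\calE_s|+1\qquad\text{for every $s\in S$ and every bundle $t$.}
\end{equation}

A letter has $k=8|\calE|$ \emph{slots}, named $u(\beta,e,c)$ and $v(\beta,e,c)$ for $\beta,c\in\bbZ_2$ and $e\in\calE$. In a block of $m$ letters we combine the position $i$ with $\beta$ to form a point $\omega=(i,\beta)\in\Omega_m$. Thus each letter has two points, and the slots of a block are $u(\omega,e,c)$ and $v(\omega,e,c)$. We write $u(\omega,e)$ for the pair $(u(\omega,e,0),u(\omega,e,1))$, and similarly $v(\omega,e)$.

Let $\sfU$ be the set of all $u$-slots and $\sfV$ the set of all $v$-slots. For a port $e$, let $T_e$ consist of the $v$-slots of $e$ and the $u$-slots of all other ports. The members of
\[
\calT=\{\sfU,\sfV\}\cup\{T_e:e\in\calE\}
\]
are called \emph{transversals}. We use the same names for the corresponding sets of slots of a block.

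Put $h=\lceil 4k\,2^{|\calT|}/\epsilon\rceil$, and let $n$ be any integer larger than $2^{h^2+1}$. Each slot holds an element of the group $Q=\bbZ_n^{h^2}$. Thus
\[
\calX=Q^k,\qquad q:=|Q|=n^{h^2}.
\]

By Bertrand's postulate, we can choose distinct primes $p_T$, for $T\in\calT$, with $h<p_T\le2^{|\calT|}h$. An element of $Q$ is \emph{$T$-marked} if its Hamming weight $\wt$ is a positive multiple of $p_T$. It is \emph{marked} if it is $T$-marked for some $T$. This $T$ is unique, since the product of two of the primes exceeds $h^2$.

\subsection{The types of the pairs}

The type of a pair $x,x'$ will depend only on the difference $x-x'$. In the next two definitions, $u$ and $v$ denote the entries of such a difference.

\begin{definition}
A difference is \emph{plausible} at the point $\omega$ if at least one of the following holds.
\begin{enumerate}[label=(M\arabic*),leftmargin=12mm]
\item For every port $e$, the pair $v(\omega,e)$ has a zero entry.
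\item There is a bundle $t$ such that $v(\omega,e)=0$ for all $e\notin t$, and $v(\omega,(j,r))=u(\omega,(j,r+1))$ whenever $(j,r)$ and $(j,r+1)$ are ports of $t$.
\end{enumerate}
\end{definition}

\begin{definition}
A difference is \emph{harmless} at $\omega$ if both of the following hold.
\begin{enumerate}[label=(H\arabic*),leftmargin=12mm]
\item For every $s\in S$, either $u(\omega,e)$ has a zero entry for all $e\in\calE_s$, or there is a bundle $t$ such that $u(\omega,e)=0$ for all $e\in\calE_s\setminus t$.
\item Every clause contains a literal $j=(s_1\cdots s_\ell,\beta)$ such that $u(\omega,(j,1))$ has a zero entry or equals $v(\omega+\beta,(j,\ell))$.
\end{enumerate}
\end{definition}

Both definitions involve only the letter that contains $\omega$. For distinct $x,x'\in\calX$, we declare the pair to be
\begin{itemize}
\item of type C1 if, for some $T\in\calT$, the difference $x-x'$ has a $T$-marked entry in a slot of $T$;
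\item of type C1 if $x-x'$ has no marked entry and fails to be plausible at one or both of its points;
\item of type C2 if $x-x'$ has no marked entry and is plausible and harmless at both points;
\item an edge in all other cases.
\end{itemize}
These rules are symmetric in $x$ and $x'$. Our problem is the one given by Lemma~\ref{lem:realize}, with $X$ uniform.

\begin{remark}
Conditions (M1) and (H1) will force a good code to permute coordinates. Condition (M2) passes a value along a word, and (H2) checks where it arrives. The marks exclude simpler codes. Without them, Alice could send the slots $u(\omega,e,0)$ alone, at rate $\frac14\log|\calX|$.
\end{remark}

\section{Codes from permutations}\label{sec:achieve}

\begin{proposition}\label{prop:achieve}
If some action on $\Omega_m$ satisfies every clause at every point, then $\chi(G^{(m)})\le|\calX|^{m/2}$.
\end{proposition}
\begin{proof}
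Alice sends $v(\omega s,e)-u(\omega,e)$ for all $\omega\in\Omega_m$, $s\in S$ and $e\in\calE_s$. There are $|\calX|^{m/2}$ possible messages. The difference of two sequences with the same message satisfies
\begin{equation}\label{eq:copy}
v(\omega s,e)=u(\omega,e)\qquad(e\in\calE_s).
\end{equation}
Assume that no coordinate has type C1. By Lemma~\ref{lem:realize}, it suffices to show that no coordinate is an edge.

Of the two slots equated in each instance of \eqref{eq:copy}, exactly one lies in any given transversal $T$. A $T$-marked entry anywhere would therefore give a $T$-marked entry in a slot of $T$, and hence a coordinate of type C1. So there is no marked entry, and the difference is plausible at every point. It remains to show that it is harmless at every point $\omega$.

For each $s$, plausibility at $\omega s$ and \eqref{eq:copy} give (H1). For (H2), take a clause and a literal $j=(s_1\cdots s_\ell,\beta)$ of it that holds at $\omega$. Suppose that both entries of $a=u(\omega,(j,1))$ are nonzero. By \eqref{eq:copy}, $v(\omega s_1,(j,1))=a$. Thus (M1) fails at $\omega s_1$, and (M2) holds there with the bundle of this clause. If $\ell>1$, it follows that $u(\omega s_1,(j,2))=a$. Continuing along the word, we get $v(\omega s_1\cdots s_\ell,(j,\ell))=a$. Since $\omega s_1\cdots s_\ell=\omega+\beta$, this is (H2).
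\end{proof}

\section{Information profiles of independent sets}\label{sec:profile}

The marks have two properties. They make each transversal nearly determine a member of an independent set. Yet every set contains many pairs whose difference has no marked entry.

\begin{lemma}\label{lem:marks}
\begin{enumerate}[label=(\alph*)]
\item An independent set of $G^{(m)}$ whose members all agree on a transversal has at most $q^{\epsilon m}$ members.
\item Every $B\subseteq\calX^m$ contains at least $q^{-\epsilon m/2}|B|^2$ ordered pairs, equal pairs included, whose difference has no marked entry.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of (a)]
Let $T$ be the transversal and put $p=p_T$. Consider the $Q\times Q$ matrix over $\mathbb F_p$ with entries $1-\wt(a-b)^{p-1}$. It is a linear combination of at most $2^{h^2}$ matrices $\prod_{i\in I}\one[a_i=b_i]$ with $|I|\le p-1$. Its rank is therefore at most $2^{h^2}n^{p-1}\le n^p$. Its tensor power over the $km$ slots has rank at most $n^{pkm}\le q^{\epsilon m}$.

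This tensor power has ones on the diagonal. Suppose its entry at two distinct members of the set is nonzero. Then every entry of their difference is zero or $T$-marked, and the entries in $T$ are zero. Each coordinate in which they differ is then an edge, which contradicts independence. So the restriction of the matrix to the set is an identity matrix.
\end{proof}
\begin{proof}[Proof of (b)]
Fix a weight $\delta\in[h^2]$ and put $r=h^2-\delta$. The real matrix
\[
P(a,b)=\sum_{I\subseteq[h^2],\,|I|=r+1}\ \prod_{i\in I}\big(n\one[a_i=b_i]-1\big)
\]
is positive semidefinite, because each factor is. Its diagonal is at most $2^{h^2}(n-1)^{r+1}$. Suppose $\wt(a-b)=\delta$. The sets $I$ that contain all $r$ agreements contribute $-\delta(n-1)^r$. The other sets contribute at most $2^{h^2}(n-1)^{r-1}\le\frac12(n-1)^r$ in absolute value. Hence $P(a,b)=-\kappa$ on all such pairs, for one number $\kappa\ge\frac12(n-1)^r$. The matrix with entries $1+P(a,b)/\kappa$ thus vanishes at distance $\delta$, and its entries have absolute value at most $1+2^{h^2+1}(n-1)\le n^2$.

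At most $|\calT|h$ weights are marked. Let $\Gamma(\bfx,\bfx')$ be the product of these entries over all marked weights and all $km$ slots. Then $\Gamma$ vanishes whenever $\bfx-\bfx'$ has a marked entry, and
\[
|\Gamma(\bfx,\bfx')|\le n^{2|\calT|hkm}\le q^{\epsilon m/2}.
\]
By the Schur product theorem, $\Gamma$ is the all-ones matrix plus a positive semidefinite matrix. So its entries on $B\times B$ sum to at least $|B|^2$, and the claim follows.
\end{proof}

A \emph{form} is a slot, or the difference of two slots of the same letter, viewed as a function $\calX^m\to Q$. There are $k^2m$ forms. Plausibility at a point is a finite disjunction of systems of equations, each of which sets a form to zero. Choose one such system at every point. We call the resulting set of forms a \emph{view}. In the same way, a choice of one system for harmlessness at every point gives an \emph{answer}. A difference is plausible everywhere exactly when some view vanishes on it. It is harmless everywhere exactly when some answer vanishes on it.

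Let $A$ be a nonempty independent set of $G^{(m)}$ and let $\bfx\in A$. For a set $I$ of forms, let $A(\bfx,I)$ consist of the members of $A$ that agree with $\bfx$ on $I$. The \emph{profile} of $A$ at $\bfx$ is
\[
\rho(I)=\log_q\frac{|A|}{|A(\bfx,I)|},\qquad \rho(J\mid I)=\rho(I\cup J)-\rho(I).
\]
It is monotone, and $\rho(J\mid I)=0$ if the forms in $J$ are linear combinations of those in $I$. We use profiles in place of entropies because the answer in (P4) below may depend on $\bfx$.

\begin{lemma}\label{lem:profile}
There is an $\bfx\in A$ whose profile has all of the following properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=12mm]
\item $\rho(J\mid I)\le|J|+\epsilon m$ for all $I,J$.
\item $\rho(J\mid I')\le\rho(J\mid I)+\epsilon m$ for all $J$ and all $I\subseteq I'$.
\item $\rho(T)\ge\log_q|A|-\epsilon m$ for every transversal $T$.
\item For every view $R$ there is an answer $D$ with $\rho(D\mid R)\le\epsilon m$.
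\end{enumerate}
\end{lemma}
\begin{proof}
Property (P3) holds at every $\bfx$ by Lemma~\ref{lem:marks}(a). Choose $\bfx$ uniformly from $A$. Then $q^{-\rho(J\mid I)}$ is the conditional probability of the observed values of $J$, given the observed values of $I$.

Fix $I$ and $J$. The forms in $J$ take at most $q^{|J|}$ values, so (P1) fails with probability at most $q^{-\epsilon m}$. For (P2), fix $I,I',J$ and condition on the values of $I'$. A violating value of $J$ has conditional probability less than $q^{-\epsilon m}$ times its probability given $I$ alone. Summing over these values bounds the failure probability by $q^{-\epsilon m}$.

For (P4), fix a view $R$ and a class $F=A(\bfx,R)$. Let $B\subseteq F$ be the set of members at which (P4) fails for $R$. Take a pair in $B$ whose difference has no marked entry. The difference is plausible everywhere, so no coordinate has type C1. By independence, no coordinate is an edge. Every coordinate is therefore equal or of type C2, and the pair agrees on some answer $D$. There are at most $2^{k^2m}$ answers, and $|A(\bfx',R\cup D)|<q^{-\epsilon m}|F|$ for all $\bfx'\in B$. Lemma~\ref{lem:marks}(b) now gives
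\[
q^{-\epsilon m/2}|B|^2\le|B|\,2^{k^2m}q^{-\epsilon m}|F|.
\]
Hence (P4) fails for $R$ with probability at most $2^{k^2m}q^{-\epsilon m/2}$.

There are $2^{k^2m}$ sets of forms. By the union bound, the total failure probability is at most $3(8^{k^2}q^{-\epsilon/2})^m$. This is less than one, since $q^{\epsilon/2}\ge n>2^{16k^2}>3\cdot8^{k^2}$.
\end{proof}

\section{Analyzing the FLC and VLC rates}\label{sec:converse}

\subsection{Permutations from codes}

\begin{proposition}\label{prop:converse}
There is a positive integer $C$, computable from the clause system and independent of $\epsilon$, $n$ and $m$, with the following property. If $\alpha(G^{(m)})\ge q^{(k/2-\epsilon)m}$, then there is an action on $\Omega_m$ in which each clause fails at no more than $C\epsilon m$ points.
\end{proposition}

We prove this in the rest of the subsection. Fix an independent set of at least this size, and a profile $\rho$ as in Lemma~\ref{lem:profile}. A \emph{cell} is a pair $(\omega,e)\in\Omega_m\times\calE$. There are $L=2m|\calE|$ cells, and every transversal has $2L=km/2$ slots. For a set $B$ of cells, $\sfU[B]$ denotes its $2|B|$ slots in $\sfU$, and $\sfV[B]$ its $2|B|$ slots in $\sfV$.

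A quantity is \emph{small} if it is at most $\epsilon m$ times a constant computable from the clause system. The constant never depends on the sets to which a statement is applied. We write $a\lesssim b$ if $a-b$ is small, and $a\approx b$ if $|a-b|$ is small. We write $I\to J$ if $\rho(J\mid I)$ is small, and $I\leftrightarrow J$ if this holds in both directions. Each deduction below uses the following rules a number of times that is bounded in terms of the clause system.

\begin{enumerate}[label=(R\arabic*),leftmargin=12mm]
\item If $|J\setminus I|$ is small, or $J$ consists of linear combinations of $I$, then $I\to J$. The first case follows from (P1).
\item The relation $\to$ is transitive. If $I\to J$ and $I'\to J'$, then $I\cup I'\to J\cup J'$. Both follow from (P2) and the identity $\rho(J\cup J'\mid I)=\rho(J\mid I)+\rho(J'\mid I\cup J)$.
\item If $I$ lies in a transversal $T$, then $\rho(I)\approx|I|$. Indeed, (P1) gives $\rho(I)\lesssim|I|$ and $\rho(T)\lesssim\rho(I)+|T\setminus I|$, while (P3) gives $|T|\lesssim\rho(T)$. In particular, if $I\cup J$ lies in a transversal and $I\to J$, then $|J\setminus I|$ is small.
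\item If $I_1\cup I_2$ lies in a transversal, $I_1\to J$ and $I_2\to J$, then $I_1\cap I_2\to J$. Indeed, by (P2) and (R3),
\[
\rho((I_1\cap I_2)\cup J)\lesssim\rho(I_1\cup J)+\rho(I_2\cup J)-\rho(I_1\cup I_2\cup J)
\lesssim|I_1|+|I_2|-|I_1\cup I_2|\approx\rho(I_1\cap I_2).
\]
\end{enumerate}

\begin{claim}\label{cl:map}
There is a map $\tau$ from cells to cells such that $\sfV[B]\leftrightarrow\sfU[\tau^{-1}B]$ for every set $B$ of cells.
\end{claim}
\begin{proof}
Let $\bfc\in\bbZ_2^L$ assign a bit to each cell. Let $\sfV_\bfc$ be the set of the $L$ slots $v(\omega,e,\bfc(\omega,e))$, and define $\sfU_\bfc$ likewise. By (M1), $\sfV_\bfc$ is a view. So $\sfV_\bfc\to D$ for some answer $D$.

For each $(\omega,s)$, the answer $D$ uses one of the two alternatives of (H1). The first contributes $|\calE_s|$ slots of $\sfU$. By \eqref{eq:padding}, the second contributes at least $|\calE_s|+1$. But (R3) gives $|D\cap\sfU|\approx\rho(D\cap\sfU)\lesssim\rho(\sfV_\bfc)\approx L$. Hence the second alternative is used a small number of times. We can therefore choose $\Phi(\bfc)\in\bbZ_2^L$ such that $|\sfU_{\Phi(\bfc)}\setminus D|$ is small. Then $\sfV_\bfc\to\sfU_{\Phi(\bfc)}$. Since $\rho\approx L$ on both sets, the reverse relation also holds:
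\[
\sfV_\bfc\leftrightarrow\sfU_{\Phi(\bfc)}.
\]
For any $\bfc$ and $\bfc'$, rules (R2) and (R3) now give
\[
L+d_H(\bfc,\bfc')\approx\rho(\sfV_\bfc\cup\sfV_{\bfc'})\approx\rho(\sfU_{\Phi(\bfc)}\cup\sfU_{\Phi(\bfc')})\approx L+d_H(\Phi(\bfc),\Phi(\bfc')).
\]
Lemma~\ref{lem:cube} yields a map $\Psi(\bfc)=\bfc\circ\tau+\sigma$ whose average distance from $\Phi$ is small.

Fix $B$ and put $B'=\tau^{-1}B$. Let $\one_B$ be the indicator vector of $B$, and $\one$ the all-ones vector. By averaging, there is a $\bfc$ such that $\Phi$ and $\Psi$ are at small distance at each of $\bfc$, $\bfc+\one_B$, $\bfc+\one$ and $\bfc+\one+\one_B$. Taking unions over the first two vectors and over the last two, we obtain
\[
\sfV_\bfc\cup\sfV[B]\leftrightarrow\sfU_{\Psi(\bfc)}\cup\sfU[B'],\qquad
\sfV_{\bfc+\one}\cup\sfV[B]\leftrightarrow\sfU_{\Psi(\bfc)+\one}\cup\sfU[B'].
\]
The two left sides intersect in $\sfV[B]$, and the two right sides intersect in $\sfU[B']$. Applying (R4) in each direction proves the claim.
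\end{proof}

\begin{claim}\label{cl:perm}
After a change on a small number of cells, $\tau$ has the form $\tau(\omega,e)=(\pi_e(\omega),e)$, where each $\pi_e$ is a permutation of $\Omega_m$.
\end{claim}
\begin{proof}
Claim~\ref{cl:map} and (R3) give $|\tau^{-1}B|\approx|B|$. Taking $B$ to be the complement of the image of $\tau$ shows that this complement is small. So $\tau$ is injective outside a small set.

Next take $B=\Omega_m\times\{e\}$, and let $B''$ consist of the cells of $\tau^{-1}B$ whose port is not $e$. Then $\sfV[B]\to\sfU[B'']$, and both sets lie in the transversal $T_e$. By (R3), $|B''|$ is small. Summing over $e$, we see that $\tau$ is injective and preserves ports outside a small set. Complete this restriction to a permutation within each port.
\end{proof}

By (R1), a change of $\tau$ on a small set preserves Claim~\ref{cl:map}. We may thus assume that $\tau$ has the form in Claim~\ref{cl:perm}, and that
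\begin{equation}\label{eq:corr}
\sfU[B]\leftrightarrow\sfV[\tau B]\qquad\text{for every set $B$ of cells.}
\end{equation}

\begin{claim}\label{cl:tie}
Let $o$ be a dummy port, and let $e\ne o$ have the same label $s$. Then $\pi_e$ and $\pi_o$ differ at a small number of points.
\end{claim}
\begin{proof}
Let $Z_0$ be the set where they differ. Properly color the nontrivial cycles of $\pi_o^{-1}\pi_e$ with three colors. The largest color class $Z\subseteq Z_0$ satisfies $|Z|\ge|Z_0|/3$ and $\pi_e(Z)\cap\pi_o(Z)=\emptyset$.

Obtain $R$ from $\sfV$ by deleting, for each $\omega\in Z$, both slots of $v(\pi_o(\omega),o)$ and one slot of $v(\pi_e(\omega),e)$. Then $R$ contains a view. It uses (M2) with the bundle $\{o\}$ at the points of $\pi_o(Z)$, and (M1) elsewhere. Hence $R\to D$ for some answer $D$. For each $\omega\in Z$, condition (H1) puts into $D$ either a slot of $u(\omega,o)$ or both slots of $u(\omega,e)$. Split $Z$ into $Z_1$ and $Z_2$ accordingly.

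Let $B$ be the complement of $Z_1\times\{o\}$. Since $R\subseteq\sfV[\tau B]$, relation \eqref{eq:corr} gives $\sfU[B]\to D$. The set $D$ has at least $|Z_1|$ slots in $\sfU\setminus\sfU[B]$, so $|Z_1|$ is small by (R3). Also,
\[
R\to\sfU[Z_2\times\{e\}]\to\sfV[\pi_e(Z_2)\times\{e\}].
\]
The last set has $|Z_2|$ slots in $\sfV\setminus R$, so $|Z_2|$ is small as well.
\end{proof}

Define an action of $S$ by letting $s$ act as $\pi_o$, for one fixed dummy port $o\in\calE_s$. By Claim~\ref{cl:tie}, a further small change lets us assume that \eqref{eq:corr} holds with $\tau(\omega,e)=(\omega s,e)$ for all $e\in\calE_s$. The next claim completes the proof of Proposition~\ref{prop:converse}.

\begin{claim}
In this action, every clause fails at a small number of points.
\end{claim}
\begin{proof}
Fix a clause with $\nu$ literals, and let $Z_0$ be the set where it fails. Join $\omega,\omega'\in Z_0$ if $\omega'w=\omega+\beta$ for some literal $(w,\beta)$ of the clause. This graph has no loops and has degree at most $2\nu$. Choose an independent set $Z$ in it with $|Z|\ge|Z_0|/(2\nu+1)$.

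For $r\ge1$, let $B_r$ consist of the cells $(\omega s_1\cdots s_{r-1},(j,r))$, where $\omega\in Z$ and $j=(s_1\cdots s_\ell,\beta)$ is a literal of the clause with $\ell\ge r$. Put $B=\bigcup_rB_r$, with complement $B^c$. Call the forms
\[
v(\omega,(j,r),c)-u(\omega,(j,r+1),c)
\]
of this clause \emph{links}. Note that $(\omega,(j,r))\in\tau B$ if and only if $(\omega,(j,r+1))\in B$. Let $\Lambda$ be the set of links for which this holds, so that $|\Lambda|=2|B|-2|B_1|$. Put
\[
R=\sfU[B^c]\cup\sfV[\tau B^c]\cup\Lambda.
\]
By \eqref{eq:corr} and (P1),
\begin{equation}\label{eq:upper}
\rho(R)\lesssim(2L-2|B|)+|\Lambda|=2L-2|B_1|.
\end{equation}

Every link outside $\Lambda$ is a difference of two slots of $R$. Moreover, $R$ contains all $v$-slots of the ports outside the bundle of the clause. So $R$ linearly determines the view that uses (M2) with this bundle at every point. Hence $R\to D$ for some answer $D$.

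Consider the part of $D$ that witnesses (H2) for our clause at a point $\omega\in Z$. For some literal $j=(s_1\cdots s_\ell,\beta)$, it contains a slot of $u(\omega,(j,1))$ or the forms $u(\omega,(j,1),c)-v(\omega+\beta,(j,\ell),c)$. By the choice of $Z$, the cell $(\omega+\beta,(j,\ell))$ is not in $\tau B$, so its $v$-slots lie in $R$. In both cases, $R\cup D$ linearly determines a slot of $u(\omega,(j,1))$. Thus $R\to D'$ for a set $D'\subseteq\sfU[B_1]$ with $|D'|=|Z|$. By (P1) and \eqref{eq:upper},
\[
\rho(R\cup\sfU[B_1])\lesssim\rho(R)+2|B_1|-|Z|\lesssim2L-|Z|.
\]

On the other hand, $\sfU[B_r]\to\sfV[\tau B_r]$ by \eqref{eq:corr}, and $\sfV[\tau B_r]\cup\Lambda$ linearly determines $\sfU[B_{r+1}]$. Induction on $r$ gives $R\cup\sfU[B_1]\to\sfU$. Therefore $2L\lesssim\rho(R\cup\sfU[B_1])$. The two bounds show that $|Z|$, and hence $|Z_0|$, is small.
\end{proof}

\subsection{Uncomputability of the rates}

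\begin{theorem}\label{thm:main}
Given a Turing machine $\sfM$, one can compute a rational $\gamma>0$. Given also an integer $N$, one can compute a problem with Boolean $f$, uniform $X$ and $|\calX|\ge N$ a perfect square, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\sfM$ halts, then $\RV\le\RF\le\frac12\log|\calX|$.
\item If $\sfM$ does not halt, then $\alpha(G^{(m)})<|\calX|^{(1/2-\gamma)m}$ for all $m\ge1$, and $\RF\ge\RV\ge(\frac12+\gamma)\log|\calX|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the clause system and $\lambda$ from Proposition~\ref{prop:clauses}, and $C$ from Proposition~\ref{prop:converse}. Put $\epsilon=\min\{1,\lambda/C\}$ and $\gamma=\epsilon/k$. Use the problem of Section~\ref{sec:construction} with $n\ge N$. Its alphabet size $q^k$ is a square.

Part (a) follows from Proposition~\ref{prop:achieve}. Suppose that $\sfM$ does not halt and $\alpha(G^{(m)})\ge|\calX|^{(1/2-\gamma)m}=q^{(k/2-\epsilon)m}$. Proposition~\ref{prop:converse} gives an action in which each clause fails at no more than $\lambda m<\lambda|\Omega_m|$ points. This contradicts Proposition~\ref{prop:clauses}(b). The bounds on the rates follow from Proposition~\ref{prop:facts}(c).
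\end{proof}

\begin{corollary}\label{cor:approx}
Let $g:\mathbb N\to\mathbb N$ be computable with $g(N)=o(\log N)$. The following hold even for Boolean $f$ and uniform $X$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm returns, for every problem, a rational number within $g(|\calX|)$ of $\RF$. The same is true of $\RV$.
\item No algorithm returns, for every problem, a block length $m_0$ such that some fixed length code with $m\le m_0$ has rate at most $\RF+g(|\calX|)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given $\sfM$, increase $N$ until $\gamma\log|\calX|>2g(|\calX|)+1$. An estimate as in (a) then separates the two cases of Theorem~\ref{thm:main}, and so decides whether $\sfM$ halts. From $m_0$ as in (b), we could compute $\min_{m\le m_0}\frac1m\log\chi(G^{(m)})$ to within one bit. This would contradict (a) for the function $g+1$.
\end{proof}

\begin{remark}
Consider a formula that takes finitely many minima and maxima of entropic expressions over distributions with prescribed supports, on auxiliary alphabets of computable size. It can be evaluated to any accuracy by a grid search. The Orlitsky--Roche formula and K\"orner's entropy are of this kind. By Corollary~\ref{cor:approx}, no such formula gives $\RF$ or $\RV$ in general, even up to an additive constant.
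\end{remark}

\section{Analyzing the quantum advantage}\label{sec:quantum}

We do not know the quantum rate of the problem above. However, we can enlarge the problem so that its quantum rate is known, while the gap in the classical rates survives. We use the orthogonality graph $H$ of the $63$ lines spanned by the roots of $E_7$. It is vertex-transitive, and it has $\alpha(H)=7$ and $\xi(\overline H)\le7$ \cite{LMMOR12}. By Proposition~\ref{prop:facts}(b), $\chi(H^{\lor m})^{1/m}\to9$.

\begin{theorem}\label{thm:adv}
Given a Turing machine $\sfM$ and a positive integer $\Delta$, one can compute an integer $d$ and a problem with Boolean $f$ such that $\RQ=\log d$ and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\sfM$ halts, then $\RV\le\RF=\RQ$.
\item If $\sfM$ does not halt, then $\RF\ge\RV\ge\RQ+\Delta$.
\end{enumerate}
In particular, it is undecidable whether $\RQ<\RF$, and whether $\RQ<\RV$.
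\end{theorem}
\begin{proof}
Take the problem of Theorem~\ref{thm:main} with $\gamma\log|\calX|\ge2\Delta$, and let $G^{(m)}$ be its confusion graphs. Choose an integer $b$ with $(9/7)^b\ge|\calX|^{1/2}$, and put $d=|\calX|^{1/2}9^b$. Then $|\calX|7^b\le d$.

The new alphabet consists of the \emph{main} letters $(x,a)\in\calX\times V(H^{\lor b})$ and $d$ \emph{extra} letters. Each part has probability $\frac12$, spread uniformly. Two distinct extra letters form an edge. A main letter and an extra letter have type C1. Two distinct main letters $(x,a),(x',a')$ have type C1 if $x,x'$ do. Otherwise they form an edge if $x,x'$ do or if $a,a'$ are adjacent in $H^{\lor b}$. All remaining pairs have type C2. Lemma~\ref{lem:realize} realizes these types.

The new $m$-instance graph is a disjoint union of parts, one for each set of positions of the main letters. A part with $j$ main positions is a spanning subgraph
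\begin{equation}\label{eq:part}
F_j\subseteq G^{(j)}\lor H^{\lor bj}\lor K_{d^{m-j}},
\end{equation}
where $K_r$ is the complete graph on $r$ vertices and zeroth powers are single vertices. In particular, $F_0=K_{d^m}$. Both the chromatic number and the orthogonal rank of the complement equal their maximum over the parts.

By \eqref{eq:part}, $\xi(\overline{F_j})\le(|\calX|7^b)^jd^{m-j}\le d^m$, with equality at $j=0$. Hence $\RQ=\log d$.

Suppose $\sfM$ halts. By Theorem~\ref{thm:main}(a), for each $\delta>0$ there is a $C_\delta$ such that $\chi(G^{(j)})\chi(H^{\lor bj})\le C_\delta(2^\delta d)^j$ for all $j$. By \eqref{eq:part}, $\chi(F_j)\le C_\delta(2^\delta d)^m$. So $\RF\le\log d$, which proves (a).

Suppose $\sfM$ does not halt. Within $F_j$, only the $\calX$ components can produce a coordinate of type C1. An independent set of $F_j$ therefore projects to an independent set of $G^{(j)}$. Each fiber of this projection is independent in $H^{\lor bj}\lor K_{d^{m-j}}$, so it has at most $7^{bj}$ members. By Theorem~\ref{thm:main}(b),
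\[
\frac{|V(F_j)|}{\alpha(F_j)}\ge|\calX|^{(1/2+\gamma)j}\,9^{bj}\,d^{m-j}\ge d^m\,2^{2\Delta j}.
\]
Given the positions of the main letters, the source is uniform on the corresponding part. Conditioning does not increase entropy, and the mean of $j$ is $m/2$. By Proposition~\ref{prop:facts}(c), every proper coloring has entropy at least $m(\log d+\Delta)$. This proves (b).
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have shown that the classical rates of zero-error function computation with side information cannot be approximated by any algorithm, and that asymptotic quantum advantage is undecidable. A general theory of these rates must therefore restrict the source or the function.

Several questions are not settled by our argument. The construction uses pairs of both types C1 and C2, so it does not cover the Witsenhausen rate or the Shannon capacity. The converse uses ranks over finite fields and a single member of a color class, so it does not show that $\RQ$ is uncomputable. The relative gap $\gamma$ depends on the machine, so we do not exclude approximation within a fixed multiplicative factor. Finally, our results concern algorithms that must work on all problems. We do not know whether the rate of one fixed problem can be an uncomputable real number.

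\appendices

\section{Proof of Proposition~\ref{prop:clauses}}\label{app:clauses}

Take $S_0,W,\mathcal A,\lambda_0$ from Theorem~\ref{thm:AL}. If $\mathcal A$ or $W$ is empty, acceptance does not depend on the action. We then know whether $\sfM$ halts, and can output a fixed satisfiable or contradictory system. So assume that both are nonempty.

\emph{Removing negations.} For each $w\in W$, add symbols $b_{w,1},b_{w,2},b_{w,3}$. Let $N_w(\omega)$ be the condition
\[
\bigvee_{i=1}^3\big(\omega\,b_{w,i}=\omega\ \wedge\ \omega\,w\,b_{w,i}\,w^{-1}=\omega+1\big).
\]
It implies $\omega w\ne\omega$, since a point fixed by $w$ and $b_{w,i}$ is fixed by $wb_{w,i}w^{-1}$. Hence the condition
\begin{equation}\label{eq:positive}
\bigvee_{W'\in\mathcal A}\Big(\bigwedge_{w\in W'}(\omega w=\omega)\ \wedge\bigwedge_{w\in W\setminus W'}N_w(\omega)\Big)
\end{equation}
implies that $\omega$ is accepted. It has no negations, so it can be rewritten as a conjunction of nonempty disjunctions of equalities $\omega w=\omega+\beta$.

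If $\sfM$ halts, take an action on some $[m]$ in which all points are accepted. Extend it to $\Omega_m$ by leaving the second coordinate fixed. For each $w$, color $[m]$ with three colors so that every point moved by $w$ has a different color from its image. Let $b_{w,i}$ fix the points of color $i$, and send every other $\omega$ to $\omega+1$. Then $N_w(\omega)$ holds whenever $\omega w\ne\omega$. So \eqref{eq:positive} holds everywhere.

\emph{Removing inverses.} For each symbol $s$, add a symbol $\bar s$ and the clause $\{(s\bar s,0)\}$. Replace $s^{-1}$ by $\bar s$ everywhere, and replace an empty word by some $s\bar s$. This gives a clause system that satisfies (a).

Suppose the system has $\nu$ clauses whose words have total length $\ell_0$, and put $\lambda=\lambda_0/(\nu+\ell_0)$. Consider an action in which every clause fails on a fraction less than $\lambda$ of the points. Each $\bar s$ then differs from $s^{-1}$ on a fraction less than $\lambda$. Replace every $\bar s$ by the true inverse. This changes the permutation defined by a word of length $\ell$ on a fraction at most $\ell\lambda$. After the replacement, \eqref{eq:positive} fails on a fraction less than $(\nu+\ell_0)\lambda=\lambda_0$. By Theorem~\ref{thm:AL}, $\sfM$ halts. This proves (b). \qed

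\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Identify $\bbZ_2$ with $\{1,-1\}$. The hypothesis becomes $|\langle\Phi(x),\Phi(y)\rangle-\langle x,y\rangle|\le2\eta$. Let $x$ be uniform, and obtain $y$ by flipping each coordinate of $x$ independently with probability $\frac14$. Since $\mathbb E\langle x,y\rangle=L/2$, we have
\[
\mathbb E\langle\Phi(x),\Phi(y)-\Phi(-y)\rangle\ge L-4\eta.
\]
Let $\Phi_a$ be the $a$-th coordinate of $\Phi$, and let $W_a=\sum_i\widehat{\Phi_a}(\{i\})^2$ be its Fourier weight in degree one. The left side equals
\[
\sum_{a=1}^L\ \sum_{|I|\text{ odd}}2^{1-|I|}\,\widehat{\Phi_a}(I)^2\le\sum_{a=1}^L\Big(W_a+\frac{1-W_a}{4}\Big).
\]
Hence $\sum_a(1-W_a)\le16\eta/3$.

The Friedgut--Kalai--Naor theorem \cite{FKN02} gives an absolute constant $K_0$ with the following property. A function $\{1,-1\}^L\to\{1,-1\}$ whose weight in degree one is $W$ differs from some $\pm x_i$ with probability at most $K_0(1-W)$. Apply this to each $\Phi_a$, and let $\tau(a)$ and $\sigma(a)$ record the index and the sign. Summing over $a$ proves the lemma, with $K$ any integer at least $16K_0/3$. \qed

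\end{document}
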